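\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\true}{\mathit{true}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Base}{\mathit{Base}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\st}[1]{\langle #1\rangle}

\begin{document}

\title{Finite Models of CTL\$ Formulas over Tropical Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic CTL\$ of Buchholz and Kemper specifies properties of finite automata with weights from an ordered semiring. This paper asks, for tropical semirings, whether a given formula holds in any finite automaton, and how large that automaton has to be. We first consider min/plus and max/plus automata with nonnegative real weights, and formulas with rational thresholds. Although the finite model property fails, finite satisfiability is decidable. It is EXPTIME-complete for unary step bounds and 2EXPTIME-complete for binary step bounds. The two semirings differ in the size of their models. With unary step bounds, exponentially many states suffice for min/plus. Doubly exponentially many suffice for max/plus, and formulas that use initial and final weights can require that many. In contrast, the problem is undecidable if weights may have both signs or if thresholds may be incommensurable. This settles decidability for the tropical semirings of all totally ordered abelian groups and of their positive and negative cones. In particular, the problem is undecidable for the Viterbi semiring with rational thresholds.
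\end{abstract}

\section{Introduction}

A temporal logic is usually applied to a system that is already given. Before a system is designed, however, one would like to know whether its specification can be met with finitely many states, and how many are needed. For {\em Computational Tree Logic} (CTL) both questions are settled. Every satisfiable formula has a model of exponential size, and satisfiability is EXPTIME-complete \cite{EH,FL}. For probabilistic CTL, the existence of a finite model is undecidable \cite{CK}.

Buchholz and Kemper \cite{BK} treat untimed and probabilistic systems as two instances of automata with weights from a semiring. Their logic CTL\$ compares the semiring sum over a set of paths with a threshold. The main new instances are min/plus and max/plus automata, where a formula speaks about shortest or longest paths. They give model checking algorithms, which are nearly the same for these two semirings, and they reduce automata by bisimulation. Bisimulation preserves all formulas, so the reduced automata can be arbitrarily large. It is natural to ask how small a min/plus or max/plus automaton can be made if only one given formula has to remain true. To our knowledge, neither this question nor the decidability of finite satisfiability has been studied for these automata.

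Several neighboring problems have been solved. The expressiveness of weighted CTL is studied in \cite{BG}. A modal logic for the least and greatest weights of single transitions is decidable and has the finite model property \cite{HLMP}, but it does not add weights along paths. The closest result is due to Larsen, Mardare and Xue \cite{LMX}. Their weighted $\mu$-calculus accumulates weights and lacks the finite model property, and they decide satisfiability over possibly infinite systems. La Torre and Napoli \cite{LN} decide whether a formula of timed CTL without equality holds in some timed graph, which again has an infinite state space. These procedures do not tell whether finitely many states, and hence finitely many weights, suffice. For single runs of timed automata, a question of that kind was decided by Kr\v{c}\'al and Pel\'anek \cite{KP}, who ask for a sampling rate that admits an accepting run.

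In this paper, we decide finite satisfiability for CTL\$ over min/plus and max/plus automata with nonnegative real weights and rational thresholds, and we determine its complexity. We also show that the similarity of the two semirings does not extend to the size of models. For unary step bounds, smallest models are exponential in the worst case for min/plus and doubly exponential for max/plus. The second lower bound uses the initial and final weights that are part of the model in \cite{BK}. Finally, both restrictions on the numbers are necessary. Weights of both signs, or two incommensurable thresholds, lead to undecidability, and then no computable function bounds the size of a smallest model.

The proofs build on known ideas. We use the regions of Alur and Dill \cite{AD}, a focus on one eventuality at a time \cite{LS}, and distances between fractional parts as in \cite{KP,AKY}. We replace a boundedness condition by an $\omega$-regular condition that is equivalent on regular structures, as is done for integer constraints in \cite{LOS,DQ}. Undecidability is known to arise from irrational constants in timed automata \cite{Mi}, and from negative weights in logics that test the weight of one path for equality \cite{LMP}. CTL\$ sees only the best path, so our reduction has to work with inequalities in one direction.

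The remaining sections are arranged as follows. Section \ref{sec:automata} fixes the automata and the logic. Section \ref{sec:cert} describes finite models by certificates, and Section \ref{sec:decide} decides whether a certificate exists. Section \ref{sec:undec} contains the undecidable cases and the resulting classification. Section \ref{sec:specific} turns to specific semirings and proves the bounds that separate min/plus from max/plus. Conclusions follow in Section \ref{sec:concl}.

\section{Tropical Automata and CTL\$}
\label{sec:automata}

We begin with a family of semirings that contains min/plus and max/plus. Then we recall the automata and formulas of \cite{BK} for this family.

\begin{definition}
Let $G\neq\{0\}$ be a totally ordered abelian group with cones $G^+=\{g\mid g\ge0\}$ and $G^-=\{g\mid g\le0\}$. For $C\in\{G^+,G^-,G\}$, the {\em tropical semiring} of $C$ is $\K(C)=(C\cup\{-\infty\},\max,+,-\infty,0)$.
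\end{definition}

The max/plus semiring is $\K(\R^+)$. Changing all signs turns the min/plus semiring, with the inverse order used in \cite{BK}, into $\K(\R^-)$. We always use this form of min/plus. When both are treated together, we put $e=1$ for max/plus and $e=-1$ for min/plus. The element $+\infty$, which \cite{BK} adjoins to evaluate infinite sums, is not admitted as a weight or a threshold.

\begin{definition}
An {\em automaton} over $\K(C)$ and a finite alphabet consists of a finite set of states, each with a set of atomic propositions, of initial and final weights $\alpha(x),\beta(x)\in\K(C)$, and of transition weights $T(x,a,y)\in\K(C)$. A {\em transition} is a triple with $T(x,a,y)\ne-\infty$. The weight of a path is the sum of the weights of its transitions.
\end{definition}

\begin{definition}
Formulas are built from atomic propositions by $\neg$, $\vee$ and the following operators, where $p\in\K(C)$, $t\in\mathbb{N}\cup\{\infty\}$ and ${\bowtie}\in\{\ge,>\}$.
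\begin{itemize}
\item $x\models[a]_{\bowtie p}\Phi$ if $\max\{T(x,a,y)\mid y\models\Phi\}\bowtie p$, where $\max\emptyset=-\infty$.
\item $x\models\Phi_1\,U^t_{\bowtie p}\,\Phi_2$ if $v\bowtie p$ for some $v\in W$. The set $W$ consists of $-\infty$ and all values $\alpha(x)+w+\beta(y)$, where $w$ is the weight of a path of length at most $t$ from $x$ to a state $y\models\Phi_2$ whose earlier states satisfy $\Phi_1\wedge\neg\Phi_2$.
\item $x\models\Phi_1\,AU^t_{\bowtie p}\,\Phi_2$ if $x$ satisfies both $\Phi_1\,U^t_{\bowtie p}\,\Phi_2$ and $A^t(\Phi_1,\Phi_2)$. Here $A^0$ holds where $\Phi_2$ holds. $A^{j+1}$ holds where $\Phi_2$ holds, and also where $\Phi_1$ holds and all successors satisfy $A^j$. $A^\infty$ holds where some $A^j$ holds.
\end{itemize}
The comparisons $<$, $\le$ and $=$ are Boolean combinations of $\ge$ and $>$. A {\em finite model} of a formula is an automaton with a state that satisfies it.
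\end{definition}

For finite $t$ the set $W$ has a maximum, and for $G\subseteq\R$ it has a maximum or is unbounded. So the definition compares the semiring sum with $p$, as in \cite{BK}. For other groups we use $t=\infty$ only with $p=-\infty$. Paths of length zero and states without successors are treated as in the algorithms of \cite{BK}. Since $A^t$ equals $AU^t_{\ge-\infty}$, we take $A^t$ as the basic operator in place of $AU^t$.

Some abbreviations will be used throughout. Let $\Box\Phi=\bigwedge_a\neg[a]_{>-\infty}\neg\Phi$. The formula $\fin=\true\,U^0_{>-\infty}\,\true$ says that $\alpha(x)$ and $\beta(x)$ are finite. The formula
\[
\Inv(\Psi)=\fin\wedge\neg\bigl(\true\;U^\infty_{>-\infty}\;\neg(\Psi\wedge\Box\fin)\bigr)
\]
says that all reachable states satisfy $\Psi\wedge\fin$. Indeed, a shortest path from a state with $\fin$ to a violation of $\Psi\wedge\Box\fin$ ends in a state with $\fin$, so the until operator detects it.

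To count steps, we use propositions $\lambda_i$ for $i\in\Z/10\Z$, called {\em layers}. For $0\le j\le5$ let
\[
\st{j}_{\bowtie p}=\bigvee_i\bigl(\lambda_i\wedge(\true\;U^j_{\bowtie p}\;\lambda_{i+j})\bigr).
\]
The formula $\Base$ says that exactly one $\lambda_i$ holds, that $\lambda_i\to\Box\lambda_{i+1}$ for all $i$, and that $\st{0}_{=0}$. Under $\Inv(\Base)$, every reachable state has $\alpha(x)+\beta(x)=0$. Call $\alpha(x)+T(x,a,y)+\beta(y)$ the {\em reduced weight} of a transition. The terms at intermediate states cancel along a path. Hence $\st{j}_{\bowtie p}$ compares with $p$ the largest reduced weight of a path of length $j$.

\begin{example}\label{ex:conv}
Consider a schedule in which two kinds of jobs alternate, specified by
\[
\lambda_0\wedge\Inv\Bigl(\Base\wedge\bigwedge_{i\ \mathrm{even}}(\lambda_i\to\st{2}_{\ge e})\wedge\bigwedge_{i\ \mathrm{odd}}(\lambda_i\to\st{2}_{<e})\Bigr).
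\]
By concatenating witnesses for $\st{2}_{\ge e}$, we obtain a path with weights $w_0,w_1,\ldots$ such that $w_{2i}+w_{2i+1}\ge e>w_{2i+1}+w_{2i+2}$. Thus $w_0>w_2>w_4>\cdots$, and there is no finite model. If infinitely many states were allowed, a chain would satisfy the formula: let $w_{2i}$ decrease strictly between $0$ and $e$, put $w_{2i+1}=e-w_{2i}$, and put $\alpha=\beta=0$. This is the convergence phenomenon known from timed automata \cite{AD}. It shows that the finite model property fails for both semirings.
\end{example}

\section{Certificates for CTL\$ Formulas}
\label{sec:cert}

In this and the next section, $C$ is $\R^+$ or $\R^-$, and $\Phi$ is a formula whose finite thresholds are rational. Its size $|\Phi|$ counts the distinct subformulas, the letters of the alphabet, the bits of the thresholds, and the finite step bounds in unary. After scaling we may assume that the finite thresholds are integers. Let $B$ be the least positive integer that exceeds their absolute values.

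Large weights need not be distinguished. Let $\kappa(v)$ be the point of $[-B,B]$ nearest to $v$, and let $\kappa(-\infty)=-\infty$. The map $\kappa$ is monotone and preserves comparisons with the thresholds. Since all weights have the same sign,
\begin{equation}\label{eq:clip}
\kappa(v+v')=\kappa(v+\kappa(v'))\qquad\text{for }v,v'\in\K(C).
\end{equation}

The {\em closure} of $\Phi$ consists of its subformulas and, for each subformula $A^t(\Phi_1,\Phi_2)$ with finite $t$, of all $A^j(\Phi_1,\Phi_2)$ with $j\le t$. A {\em type} $\tau$ is a subset of the closure. We store the values that a model checker would compute in a set $R$ of {\em registers}. In a state of type $\tau$, a register $r$ is either {\em running}, with a successor $ra$ for each letter $a$, or it is {\em stopped}, with a stop value. We put $\infty-1=\infty$.
\begin{itemize}
\item The register $\bot$ is always stopped, with value $-\infty$.
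\item A subformula $[a]_{\bowtie p}\Psi$ has the register $(a,\Psi)$, which is always running. Its successor is a register $(\Psi)$ under $a$ and is $\bot$ under other letters. The register $(\Psi)$ is always stopped, with value $0$ if $\Psi\in\tau$ and $-\infty$ otherwise.
\item A subformula $\Phi_1\,U^t_{\bowtie p}\,\Phi_2$ has the register $(\Phi_1,\Phi_2,t)$. For finite $t$ we add all $(\Phi_1,\Phi_2,j)$ with $j<t$. The register $(\Phi_1,\Phi_2,j)$ is running if $\Phi_1\in\tau$, $\Phi_2\notin\tau$ and $j>0$, and its successor is $(\Phi_1,\Phi_2,j-1)$. Otherwise it is stopped. Its stop value is the final weight of the state if $\Phi_2\in\tau$ and $-\infty$ otherwise.
\end{itemize}

Suppose that the states of an automaton carry types. An {\em $r$-path} is a path along which $r$, replaced by its successor at each transition, is running before the last state and stopped in the last state. Its {\em value} is obtained by adding the stop value to its weight and applying $\kappa$. Let $v_r(x)$ be the largest value of an $r$-path from $x$, or $-\infty$ if there is none. The maximum exists because finitely many numbers of one sign generate only finitely many sums in $[-B,B]$. Suppose that $r$ is the register of a subformula and that the types are correct for the arguments of this subformula. Then
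\begin{equation}\label{eq:truth}
x\models[a]_{\bowtie p}\Psi\iff v_r(x)\bowtie p,\qquad
x\models\Phi_1\,U^t_{\bowtie p}\,\Phi_2\iff\kappa(\alpha(x))+v_r(x)\bowtie p.
\end{equation}

An upper bound on $v_r$ can be checked transition by transition. A lower bound needs a path. We follow one such path at a time and record its register as the {\em focus} $f$ and its remaining value as the {\em demand} $z_d$.

\begin{definition}
A {\em configuration} $c=(\tau,f,z)$ consists of a type, a register $f$, and values $z_i\in(C\cap[-B,B])\cup\{-\infty\}$ for $i\in R\cup\{\alpha,\beta,d\}$. A formula $A^j(\Phi_1,\Phi_2)$ of the closure is {\em open} if $\Phi_1\in\tau$, $\Phi_2\notin\tau$ and $j>0$. We require:
\begin{enumerate}
\item[(C1)] $\tau$ respects $\neg$ and $\vee$, and it obeys (\ref{eq:truth}) with $z_r,z_\alpha$ in place of $v_r(x),\kappa(\alpha(x))$;
\item[(C2)] $z_d\le z_f$, and for every stopped register $r$, $z_r$ is its stop value for the final weight $z_\beta$;
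\item[(C3)] a formula $A^j(\Phi_1,\Phi_2)$ that is not open is in $\tau$ if and only if $\Phi_2\in\tau$.
\end{enumerate}
A {\em step} $(c,a,w,c')$ consists of configurations $c$ and $c'=(\tau',f',z')$, a letter $a$ and a weight $w\in C\cap[-B,B]$ such that
\begin{enumerate}
\item[(S1)] $z_r\ge\kappa(w+z'_{ra})$ for every register $r$ that is running in $c$;
\item[(S2)] $A^{j-1}\in\tau'$ for every open $A^j\in\tau$.
\end{enumerate}
\end{definition}

\begin{definition}
The {\em requests} of a configuration $c$, and the steps that {\em serve} them, are as follows.
\begin{itemize}
\item Each running register $r$ with $z_r\ne-\infty$ is a request. It is served if $f'=ra$ and $z_r\le\kappa(w+z'_d)$.
\item If $f$ is running and $z_d\ne-\infty$, then $d$ is a request. It is served if $f'=fa$ and $z_d\le\kappa(w+z'_d)$.
\item Each open $A^j\notin\tau$ is a request. It is served if $A^{j-1}\notin\tau'$.
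\end{itemize}
A {\em certificate} for $\Phi$ is a finite directed graph whose nodes carry configurations, at least one of them with $\Phi\in\tau$. Every node has exactly one outgoing edge for each request, and this edge carries a step that serves the request. There is no cycle of edges for the request $d$, and no cycle along which one formula $A^\infty$ is always open and in the type.
\end{definition}

\begin{theorem}\label{thm:cert}
If $\Phi$ has a finite model, then it has a certificate. Conversely, every certificate yields a finite model whose states are its nodes and whose finite weights occur in the certificate.
\end{theorem}
\begin{proof}
Give the states of a finite model their true types. For each state $x$ and each running $r$ with $v_r(x)\ne-\infty$, fix an $r$-path from $x$ of value $v_r(x)$. The certificate has several nodes over each state $x$. All of them have the type of $x$ and the values $z_r=v_r(x)$, $z_\alpha=\kappa(\alpha(x))$ and $z_\beta=\kappa(\beta(x))$. There is one plain node with $f=\bot$ and $z_d=-\infty$. There is a further node for each occurrence of $x$ at a noninitial position of a fixed path. Its focus is the register at that position, and its demand is the value of the rest of the path.

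Serve a request $r$ by the first transition of the fixed $r$-path, and the request $d$ by the next transition of the current path. Serve a request $A^j$ by a transition to the plain node of a state that violates $A^{j-1}$. Apply $\kappa$ to all weights. The local conditions follow from (\ref{eq:clip}) and (\ref{eq:truth}). An edge for $d$ shortens the rest of the path, so these edges form no cycle. A cycle of the second forbidden kind would give an infinite path that avoids $\Phi_2$ and starts in a state with $A^\infty(\Phi_1,\Phi_2)$, which is impossible.

Conversely, read a certificate as an automaton with $\alpha=z_\alpha$ and $\beta=z_\beta$. Among parallel edges with the same letter keep the heaviest. We show by induction over the formulas that the types are the true ones. Boolean connectives are covered by (C1).

Let $r$ be a register for whose arguments the types are correct. By (C2), (S1), (\ref{eq:clip}) and induction on the length, every $r$-path from $x$ has value at most $z_r(x)$. If $r$ is running and $z_r(x)$ is finite, follow the edge for $r$ and then edges for $d$ as long as possible. The demand stays finite, and there is no cycle of such edges. So we reach a node whose focus is stopped, and there the stop value is at least the demand by (C2). The inequalities for the served requests show that this $r$-path has value at least $z_r(x)$. Hence $v_r(x)=z_r(x)$ in all cases, and (\ref{eq:truth}) applies.

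If $A^j\notin\tau$, then (C3) and the edges for such requests show by induction that $A^j$ is false. For $j=\infty$ the same induction refutes $A^i$ for every finite $i$. If $A^j\in\tau$, then (C3) and (S2) show that $A^j$ is true. For $j=\infty$ this uses that the nodes where the formula is open and in the type form a finite acyclic graph.
\end{proof}

\section{Deciding Finite Satisfiability}
\label{sec:decide}

Configurations contain real numbers, so we replace them by finitely many classes. Example \ref{ex:conv} shows that local consistency of these classes is not enough. We must also exclude distances that are forced to shrink forever.

\begin{definition}
The {\em points} of a configuration are $\xi_o=0$, $\xi_\alpha=-z_\alpha$ and $\xi_i=z_i$ for $i\in R\cup\{\beta,d\}$, where entries of $z$ equal to $-\infty$ are omitted. The points of a step $(c,a,w,c')$ are the points $\xi_i$ of $c$ and the shifted points $w+\xi'_i$ of $c'$. The {\em shape} of a configuration or step records its types, foci and letter, the entries equal to $-\infty$, and the integer part of the difference of each ordered pair of points.
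\end{definition}

A configuration has at most $k=|R|+4$ points. For finite $v$ and $z\in[-B,B]$, the inequality $\kappa(v)\le z$ means $v\le z$ or $z=B$, and $z\le\kappa(v)$ means $z\le v$ or $z=-B$. Thus all local conditions of Section \ref{sec:cert} compare differences of points with integers, and they depend only on shapes. There are $2^{|\Phi|^{O(1)}}$ shapes. They can be listed in exponential time, since each candidate is a system of difference constraints.

\begin{definition}
An {\em arc} of a configuration is an ordered pair $(i,j)$ of indices of points with $\xi_j-\xi_i\notin\Z$. It stands for the closed arc of the circle $\R/\Z$ that runs upwards from $\xi_i$ to $\xi_j$. In a step, an arc $I'$ of $c'$ {\em continues} an arc $I$ of $c$ if $w+I'\subseteq I$. It does so {\em properly} if $w+I'\ne I$. A {\em trace} along a sequence of steps is a sequence of arcs, each of which continues the previous one.
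\end{definition}

The shape fixes the cyclic order of the points, so these notions also depend only on shapes.

\begin{definition}
In the {\em game for $\Phi$}, Builder first chooses the shape of a configuration with $\Phi\in\tau$. In each round, Tester chooses a request of the current shape. Builder answers with the shape of a step that starts there and serves the request, and play moves to its target. A player who cannot move loses. Builder wins an infinite play unless, from some round on,
\begin{enumerate}
\item[(L1)] Tester always chooses $d$, or
\item[(L2)] one formula $A^\infty$ is always open and in the type, or
\item[(L3)] there is a trace with infinitely many proper continuations.
\end{enumerate}
\end{definition}

\begin{example}
Schedule, continued. Let $e=1$ and add up the weights along the infinite chain of Example \ref{ex:conv}. Modulo $1$, the even states lie at $0$ and the odd states lie at $w_0,w_2,\ldots$. The arcs $[0,w_0]\supset[0,w_2]\supset\cdots$ give a trace as in (L3). So Builder loses if she takes her answers from this chain.
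\end{example}

\paragraph{An algorithm to solve the game.}
A nondeterministic B\"uchi automaton with polynomially many states recognizes the infinite plays that Builder loses. It guesses the condition and the round from which it holds, and for (L3) it guesses the trace. A B\"uchi automaton with $s$ states can be turned into a deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities \cite{Pi}. Parity games with $M$ positions and $s$ priorities have positional winning strategies and can be solved in time $M^{O(s)}$ \cite{Zi}. Applied to the product of the game and the parity automaton, this determines the winner in time $2^{|\Phi|^{O(1)}}$.

If Builder wins, the reachable part of her positional strategy is a {\em strategy graph} $H$ with $m\le2^{|\Phi|^{O(1)}}$ nodes. Each node carries a shape and has one edge for each request, labeled with her answer. Every infinite path from the root is won by Builder. Put
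\[
\Lambda=2k+2,\qquad D=mk^2,\qquad N_0=\Lambda^{D+2}.
\]

\begin{theorem}\label{thm:game}
$\Phi$ has a finite model if and only if Builder wins the game for $\Phi$. In that case, for every integer $N\ge N_0$ there is a model with at most $m(2BN+1)^k$ states whose finite weights lie in $\frac1N\Z\cap[-B,B]$.
\end{theorem}
\begin{proof}
If $\Phi$ has a finite model, Builder follows a certificate. Its two conditions on cycles exclude (L1) and (L2). The lengths of arcs do not increase along a trace, and they decrease at proper continuations. Only finitely many lengths occur in the certificate, which excludes (L3).

Now let $H$ be a strategy graph. It has no forbidden cycle, because Tester could reach such a cycle and repeat it. A finite trace along a path of $H$ has at most $D$ proper continuations. Otherwise two of them end in the same node and the same arc, and repeating the part in between gives (L3). Let $h(q,I)\le D$ be the largest number of proper continuations in a trace that ends in the arc $I$ at the node $q$. Call a configuration {\em good for $q$} if it has the shape of $q$, its points lie in $\frac1N\Z$, and each of its arcs $I$ has length at least $\Lambda^{-h(q,I)-1}$.

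We claim that for every edge from $q$ to $q'$ and every $c$ that is good for $q$, some step $(c,a,w,c')$ has the shape of the edge and has $c'$ good for $q'$. Take any step $(c_0,a,w_0,c'_0)$ of that shape. Let $X$, $X_0$ and $Y_0$ be the sets of integer translates of the points of $c$, of $c_0$, and of this step. Since $c_0$ and $c$ have the same shape, there is an increasing bijection $\varphi:X_0\to X$ that commutes with adding $1$ and preserves the indices of points.

We extend $\varphi$ to $Y_0$. A {\em gap} is an interval between consecutive elements of $X$. Its length $\ell$ is $1$ or the length of an arc of $c$, so $\ell N\ge\Lambda$. The corresponding interval of $X_0$ has at most $k$ elements of $Y_0$ in its interior. Map them, in order, to the points at distances $\delta,2\delta,\ldots$ from the left end of the gap, where
\[
\delta=\frac1N\left\lfloor\frac{\ell N}{k+1}\right\rfloor\ge\frac{\ell}{\Lambda}.
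\]
This cuts the gap into pieces of length at least $\ell/\Lambda$. The extended map is strictly increasing and commutes with adding $1$, so it preserves integer parts of differences. Put $w=\varphi(w_0)$, and obtain $c'$ by replacing each point $\xi$ of $c_0'$ by $\varphi(w_0+\xi)-w$. The resulting step has the required shape, and its points lie in $\frac1N\Z$.

Let $I'$ be an arc of $c'$. Lift $w+I'$ to a real interval $J'$, and let $J\supseteq J'$ be the smallest closed interval with ends in $X$. Then $J'$ contains a piece of every gap in $J$, so $|J'|\ge|J|/\Lambda$. If $|J|\ge1$, then $|J'|\ge1/\Lambda$, which suffices. Otherwise $J$ is the lift of an arc $I$ of $c$ that $I'$ continues. If $J'=J$, then the length is unchanged and $h(q',I')\ge h(q,I)$. If $J'\ne J$, then $h(q',I')\ge h(q,I)+1$, which pays for the factor $\Lambda$. This proves the claim.

The same subdivision with $X=X_0=\Z$ gives a good configuration for the root. Take as nodes all pairs $(q,c)$ with $c$ good for $q$, and for each edge of $H$ from $q$ take one step given by the claim. A forbidden cycle would project to a forbidden cycle of $H$. So we have a certificate with at most $m(2BN+1)^k$ nodes, and Theorem \ref{thm:cert} completes the proof.
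\end{proof}

The effort of the algorithm is optimal for both ways of writing the step bounds.

\begin{theorem}\label{thm:compl}
Over $\K(\R^+)$ and over $\K(\R^-)$, finite satisfiability of CTL\$ with rational thresholds is EXPTIME-complete if finite step bounds are written in unary. It is 2EXPTIME-complete if they are written in binary.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:game}, after rewriting binary step bounds in unary. For modal formulas $\Psi_1,\Psi_2$ built with $\Box$, the formula $\Psi_1\wedge\Inv(\Psi_2)$ has a finite model if and only if some finite Kripke structure satisfies $\Psi_2$ everywhere and $\Psi_1$ somewhere. This problem is EXPTIME-hard \cite{FL}.

For binary bounds we encode an alternating machine with exponential space \cite{CKS}, using a single letter $a$. Assume that the machine halts on all branches and has two moves $\mu\in\{0,1\}$ whenever it has not halted. An instantaneous description is a word of length $2^h$ over a set $\Gamma$ whose size is a power of two. The symbol in a cell after a move is determined by the move and the symbols in that cell and its neighbors.

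Let $L=2^n=2^h\cdot2|\Gamma|$. A description is spelled by a {\em block} of $L$ {\em main states}. They are numbered by an $n$-bit counter $i$, which we read as a triple $(\text{cell},\mu,\gamma)$. A main state also carries the symbols of its cell and the neighbors, the control state, the move that produced its block, and a parity $\pi$ that alternates from block to block. Let $Q$ hold if the block was produced by $\mu$ and the cell contains $\gamma$. Let $P$ hold if the move $\mu$ would put $\gamma$ into the cell.

Conditions on single states and transitions, of polynomial total size, say that these data are consistent along a block, that the first block is initial, and that no block is rejecting. Formulas $[a]_{\ge0}\Psi$ request the next state of a block. At the end of a nonaccepting block they request a new block for both moves if the control state is universal, and for some move otherwise. All this is placed under $\Inv$. The machine accepts if and only if these conditions can be met together with the following one.
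\begin{quote}
$(*)$ If $L$ transitions of weight at least $0$ lead through main states from $x$ to $y$, and $y\models Q$, then $x\models P$.
\end{quote}

To express $(*)$, let $X\in\{P,Q\}$. For a main state $x$ with number $i$, put $b_X(x)=2i+1$ if $x\models X$, and $b_X(x)=2i$ otherwise. Let $\eta=0$ for max/plus and $\eta=1$ for min/plus. An {\em $X$-probe} of $x$ is a chain of $n+1$ further states that carry $X$, $\pi$, the bits $b_0,\ldots,b_n$ of $b_X(x)$, and their position in the chain. Local conditions ensure that every successor of $x$ other than a main state starts such a chain, and that chains lead nowhere else. A formula $[a]_{=2^j(b_j-\eta)}\Psi$ requests the $j$-th transition for $0\le j\le n$. The last state satisfies a proposition $\mathit{end}_{X,\pi}$, which holds nowhere else, and $\true\,U^0_{=0}\,\true$, so its final weight is $0$. The best $X$-probe of $x$ then has weight $b_X(x)-\theta$, where $\theta=\eta(2^{n+1}-1)$. With $p=e\,2^{n+1}$, we require in main states of parity $\pi$
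\[
(\true\;U^{n+1}_{\ge p}\;\mathit{end}_{P,\pi})\ \wedge\ (\true\;U^{L+n+1}_{\le p}\;\mathit{end}_{Q,1-\pi}).
\]

In the situation of $(*)$ this gives $\alpha(x)+b_Q(y)-\theta\le p\le\alpha(x)+b_P(x)-\theta$. Since $x$ and $y$ have the same number, $(*)$ follows. Conversely, spell out an accepting computation tree with weight $0$ between main states, and attach the probes. Put $\alpha(x)=p-b_P(x)+\theta\in C$ in main states, and let all other initial and final weights be $0$. The first conjunct holds with equality. The second concerns main states $y$ of the next block whose number is at most that of $x$. All of them satisfy $b_Q(y)\le b_P(x)$, by $(*)$ if the numbers are equal and trivially otherwise.
\end{proof}

\section{Undecidable Cases}
\label{sec:undec}

The algorithm uses the common sign of the weights in (\ref{eq:clip}), and it uses a common unit of the thresholds in the definition of shapes. We now show with one reduction that neither assumption can be dropped. A counter is stored twice, once as a number and once as its negative. Upper bounds on both copies then take the place of an equality test.

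\begin{theorem}\label{thm:undec}
Let $g,u\in G$, and assume that
\begin{enumerate}
\item[(i)] $C=G$, $g>0$ and $u=0$, or
\item[(ii)] $C\in\{G^+,G^-\}$, and $0<g<u$ are linearly independent over $\Z$.
\end{enumerate}
Then finite satisfiability over $\K(C)$ is undecidable, and no computable function of the formula bounds the size of a smallest finite model. This holds for one letter, step bounds in $\{0,\ldots,5,\infty\}$, and thresholds from a fixed finite subset of $(\Z g+\Z u)\cup\{-\infty\}$.
\end{theorem}
\begin{proof}
Consider a deterministic machine with two counters, initially zero. Each rule changes the control state and either increments a counter, decrements a positive counter, or verifies that a counter is zero. It is undecidable whether the final control state is reached \cite{Min}. We assume that this state is not the initial one.

An {\em instruction} $\iota$ is a rule together with a bit $b$. For $j=1,2$, let $\Delta_j(\iota)$ be $g-bu$ if the rule increments counter $j$, let it be $-(g-bu)$ if the rule decrements that counter, and let it be $0$ otherwise. Put $\Delta_{j+2}=-\Delta_j$. Let $s=2u$ for $C=G^+$, $s=-2u$ for $C=G^-$, and $s=0$ for $C=G$. The {\em position} of a state is its layer modulo $5$. Under $\Inv$ we require $\Base$ and the following conditions.
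\begin{enumerate}
\item A state carries exactly one instruction, or it carries $\halt$ and has no successors. At positions $0,\ldots,3$, the successors carry the same instruction. At position $4$ they carry $\halt$ if the rule enters the final control state. Otherwise they carry an instruction whose rule starts in the control state just entered.
\item At position $0$, a state with an instruction satisfies $\st{5}_{\ge5s}$.
\item At position $i\in\{1,\ldots,4\}$, a state with instruction $\iota$ satisfies $\st{5}_{\le5s+\Delta_i(\iota)}$.
\item If the rule verifies that counter $j$ is zero, then $\st{5-i}_{\le(5-i)s}$ holds at the positions $i=j$ and $i=j+2$.
\item If the rule decrements counter $j$, then $\st{5-j}_{<(5-j)s}$ holds at position $j$. In case (ii), $\st{5-i}_{<(5-i)s+u}$ also holds at position $i=j+2$.
\end{enumerate}
The start state must satisfy $\lambda_0$, $A^\infty(\true,\halt)$ and $\st{i}_{\le is}$ for $i=1,\ldots,4$. It must carry an instruction for the initial control state. All finite thresholds lie in $C$.

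Take a finite model, and concatenate witnesses for condition 2 from the start state on. By $A^\infty(\true,\halt)$, the resulting path reaches $\halt$ and repeats no state. It consists of blocks of five transitions with instructions $\iota_0,\iota_1,\ldots$. Let $W_n\ge5s$ be the reduced weight of block $n$, and write the reduced weight of its first $i$ transitions as $is+X_i(n)$. The start condition gives $X_i(0)\le0$. Condition 3, applied to two consecutive blocks, gives
\[
W_n-X_i(n)+X_i(n+1)\le5s+\Delta_i(\iota_n),
\]
and hence $X_i(n+1)\le X_i(n)+\Delta_i(\iota_n)$. With $Y_j(n)=\sum_{l<n}\Delta_j(\iota_l)$ we obtain
\begin{equation}\label{eq:ideal}
X_j(n)\le Y_j(n)\le-X_{j+2}(n)\qquad(j=1,2).
\end{equation}
Let $c_j(n)$ be the number of increments minus the number of decrements of counter $j$ before block $n$. Then $Y_j(n)\in c_j(n)g+\Z u$.

The last $5-i$ transitions of block $n$ have reduced weight at least $(5-i)s-X_i(n)$. At a zero test, condition 4 therefore gives $X_j(n)\ge0$ and $X_{j+2}(n)\ge0$. By (\ref{eq:ideal}) we have $Y_j(n)=0$, so $c_j(n)=0$ in both cases. At a decrement, condition 5 and (\ref{eq:ideal}) give $Y_j(n)>0$, and in case (ii) also $Y_j(n)<u$. Thus $Y_j(n)\notin\Z u$ and $c_j(n)\ne0$. By induction the counters stay nonnegative and every rule is applicable. So the machine halts, and it takes fewer steps than the model has states.

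Conversely, suppose that the machine halts. In case (i) put $\rho(c)=cg$. In case (ii) put $\rho(0)=0$, and let $\rho(c+1)$ be the one of $\rho(c)+g$ and $\rho(c)+g-u$ that lies in $[0,u)$. In both cases $\rho(c)>0$ for $c>0$, in case (ii) by independence. Choose the bits of the instructions so that $\Delta_j$ is the change of $\rho(c_j)$. Build a chain with one block for each step, a last state with $\halt$, and $\alpha=\beta=0$. For a block that begins with counter values $c_1,c_2$, put $X_j=\rho(c_j)$, $X_{j+2}=-\rho(c_j)$ and $X_0=X_5=0$. Its transition from position $i$ gets the weight $s+X_{i+1}-X_i$. This lies in $C$, because $|X_{i+1}-X_i|<2u$ in case (ii).

Condition 2 holds with equality. So does condition 3, except in the last block, where no path of length five exists from these positions. The last $5-i$ transitions of a block weigh exactly $(5-i)s-X_i$. Hence conditions 4 and 5 follow from the properties of $\rho$. The start conditions hold because $\rho(0)=0$.

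Finally, a computable bound on the size of a smallest model would bound the length of a halting run, and so it would decide the halting problem.
\end{proof}

\begin{theorem}\label{thm:class}
Let $G\ne\{0\}$ be a totally ordered abelian group and $C\in\{G^+,G^-,G\}$. If $C\ne G$ and $G$ embeds into $\Q$, then finite satisfiability over $\K(C)$ is decidable, with thresholds written as fractions. In every other case it is undecidable, already for a fixed finite set of thresholds.
\end{theorem}
\begin{proof}
If $G$ does not embed into $\Q$, it has two independent positive elements. So Theorem \ref{thm:undec} covers all the other cases.

Let $G\subseteq\Q$ and $C\ne G$. If $G$ is cyclic, identify it with $\Z$ and restrict the game to shapes whose points are all integers. The certificate of an integer model uses only such shapes. Each of them has just one realization, so a strategy graph is itself a certificate over $\Z$.

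If $G$ is not cyclic, choose a positive element of $G$ of which all finite thresholds are integer multiples, and scale it to $1$. Then $G$ contains $\frac1N\Z$ for arbitrarily large $N$. By Theorem \ref{thm:game}, a formula has a finite model with weights in $G$ if and only if it has one with real weights.
\end{proof}

\section{Automata with specific semirings}
\label{sec:specific}

So far min/plus and max/plus have behaved alike. The first two subsections show that they differ by one exponential in the size of their models. The third applies the classification to a further semiring. Sizes of formulas are measured as in Section \ref{sec:cert}, with unary step bounds.

\subsection{Min/plus automata}

The model of Theorem \ref{thm:game} has many configurations for each node of the strategy graph. Over min/plus they can be merged into one. Apart from the cutoff $-B$, the weight of a step has only one lower bound, namely the request that the step serves. Condition (S1) and the sign condition $w\le0$ are all upper bounds. We therefore measure every point from the demand and take minima.

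\begin{theorem}\label{thm:minplus}
If a formula $\Phi$ with rational thresholds has a finite model over $\K(\R^-)$, then it has one with $2^{|\Phi|^{O(1)}}$ states and with rational weights of $2^{|\Phi|^{O(1)}}$ bits.
\end{theorem}
\begin{proof}
Take $H$ and the good configurations from the proof of Theorem \ref{thm:game}, with $N=N_0$. Every node $q$ has a finite nonempty set of good configurations. For each of them let $\hat\xi_i=\xi_i-\xi_d$ if its demand is finite, and $\hat\xi_i=\xi_i$ otherwise. Let $\mu^q_i$ be the minimum of $\hat\xi_i$ over this set.

Suppose that $\hat\xi_i-\hat\xi_j\ge l$ holds throughout the set. A configuration that attains $\mu_i^q$ shows that $\mu^q_i-\mu^q_j\ge l$. The same holds for strict inequalities. A shape is described by inequalities of these two forms. So the points $\mu^q_i-\mu^q_o$ define a configuration $c_q$ with the shape of $q$.

We turn $H$ into a certificate by placing $c_q$ at $q$. Consider an edge from $q$ to $q'$ with letter $a$. The conditions on types and foci are inherited from the shape of the edge, so it remains to find a weight. Call a pair of indices $(i,i')$ {\em linked} if it is $(o,o)$, or if it is $(r,ra)$ for a running register $r$ with $z'_{ra}\ne-\infty$. In the second case $z_r\ne-\infty$, since the steps of this shape satisfy (S1).

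If the request of the edge is a formula $A^j$, or if its value is $-B$, take $w=-B$. Then $\kappa(w+v)=-B$ for all finite $v\le0$. So (S1) holds and the request is served.

Otherwise the request is an index $\nu\in R\cup\{d\}$ with $z_\nu>-B$. Let $(i,i')$ be linked. Choose a good configuration for $q$ that attains $\mu^q_i$, and consider its step along the edge, with weight $w_0$ and points $\xi,\xi'$. We have $\xi_i\ge w_0+\xi'_{i'}$ by (S1) or by $w_0\le0$. We have $\xi_\nu\le w_0+\xi'_d$ because the request is served and $\xi_\nu>-B$. Therefore
\begin{equation}\label{eq:merge}
\mu^q_i-\mu^q_\nu\ \ge\ \xi_i-\xi_\nu\ \ge\ \xi'_{i'}-\xi'_d\ \ge\ \mu^{q'}_{i'}\ =\ \mu^{q'}_{i'}-\mu^{q'}_d .
\end{equation}
Now let $z,z'$ be the values in $c_q,c_{q'}$, and put $w=z_\nu-z'_d$. This weight serves the request, and $w\ge z_\nu>-B$. For $(o,o)$, inequality (\ref{eq:merge}) says that $w\le0$. For $(r,ra)$ it says that $z_r\ge w+z'_{ra}$, which gives (S1) because $z_r\ge-B$.

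Since $H$ has no forbidden cycle, it is now a certificate with $m$ nodes. All its finite values lie in $\frac1{N_0}\Z\cap[-B,B]$, and Theorem \ref{thm:cert} applies.
\end{proof}

The theorem complements the reduction by bisimulation in \cite{BK}. Take a state of any min/plus automaton and a finite list of formulas with rational thresholds. Conjoin the true formulas with the negations of the false ones. The theorem then gives an automaton with a state that agrees with the given one on the whole list. Its size is exponential in the size of the list and does not depend on the original automaton.

\subsection{Max/plus automata}

Over max/plus the sign condition $w\ge0$ is a second lower bound on the weight of a step, and the merging argument breaks down. In fact the doubly exponential bound of Theorem \ref{thm:game} cannot be improved by an exponential. The same construction shows that both exponentials in Theorem \ref{thm:minplus} are necessary.

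\begin{theorem}\label{thm:lower}
For $n\ge1$ and each of the two semirings there is a formula of size $O(n^2)$, with finite thresholds in $\{-2,-1,0,1\}$, that has a finite model and has the following property.
\begin{enumerate}
\item Over $\K(\R^+)$, every finite model has at least $2^{2^n-1}$ states.
\item Over $\K(\R^-)$, every finite model has at least $2^n$ states. If its finite weights lie in $\frac1N\Z$, then $2N+1\ge2^{2^n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use one letter $a$. Each state carries an $n$-bit depth and a color $(i,j)\in(\Z/3\Z)^2$. We write $c_{i,j}$ for a color, and $c_{i,*}$ or $c_{*,j}$ if only one component is fixed. States of depth $2^n-1$ satisfy $\leaf$ and have no successors. From any other state, a transition increases the depth by one and is either a {\em left} transition to color $(i+1,j)$ or a {\em right} transition to color $(i,j+1)$. An inner state of color $(i,j)$ must satisfy
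\begin{align}
&(c_{i,j}\vee c_{i+1,*})\;U^\infty_{\le e}\;(\leaf\wedge c_{i+1,*}),\label{eq:left}\\
&(c_{i,j}\vee c_{*,j+1})\;U^\infty_{>e}\;(\leaf\wedge c_{*,j+1}).\label{eq:right}
\end{align}
The paths in (\ref{eq:left}) go left once and then right until they reach a leaf. The paths in (\ref{eq:right}) go right once and then left. For max/plus we also require $[a]_{\le0}\true$, so all transitions have weight $0$. These conditions are placed under $\Inv$. The start state has depth $0$ and color $(0,0)$, and it satisfies $c_{*,0}\,U^\infty_{\ge e-1}\,(\leaf\wedge c_{*,0})$.

The complete binary tree of height $2^n-1$ with transitions of weight $0$ gives a model. Let the final weights of the leaves lie between $0$ and $e$ and increase strictly from left to right. For an inner state $x$ put $\alpha(x)=e-\beta(y)$, where $y$ is the last leaf of its left subtree. Let all other initial and final weights be $0$.

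Now take any finite model. We choose a state $x_\sigma$ for each binary word $\sigma$ of length at most $2^n-1$, where $0$ means left and $1$ means right. The start condition provides the states for the words $0\cdots0$. Once an inner state $x_\sigma$ is chosen, a witness for (\ref{eq:right}) provides the states for the words $\sigma10\cdots0$. Every word is treated exactly once.

For a word $\omega$ of full length, let $V(\omega)$ be the weight of the chosen path from the start state plus $\beta(x_\omega)$. Two such words that are lexicographically consecutive have the form $\sigma01\cdots1$ and $\sigma10\cdots0$. Formulas (\ref{eq:left}) and (\ref{eq:right}) at $x_\sigma$ contain the same finite summand $\alpha(x_\sigma)$, so
\[
V(\sigma01\cdots1)<V(\sigma10\cdots0).
\]
Hence $V$ takes $2^{2^n-1}$ different values. Over max/plus we have $V(\omega)=\beta(x_\omega)$, so the states $x_\omega$ are distinct. Over min/plus the start condition gives $V(0\cdots0)\ge-2$, so all values lie in $[-2,0]$. This proves the bound on $N$. In both cases all $2^n$ depths occur.
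\end{proof}

\subsection{The Viterbi semiring}

The semiring $([0,1],\max,\cdot,0,1)$ evaluates a set of paths by its most probable member. The map $\log_2$ is an order isomorphism from it onto $\K(\R^-)$, so the two semirings have the same automata up to renaming the weights. However, the isomorphism does not preserve rational thresholds.

If all nonzero thresholds are powers of $1/2$, then Theorems \ref{thm:compl} and \ref{thm:minplus} give decidability and small models. For general rational thresholds, apply Theorem \ref{thm:undec} with $g=1$ and $u=\log_23$. It shows that finite satisfiability is undecidable, already for the threshold $0$ and a fixed finite set of thresholds $2^i3^j$ with $i,j\in\Z$. Thus the undecidability known for probabilistic CTL \cite{CK} also occurs in a logic that multiplies probabilities but never adds them.

\section{Conclusions}
\label{sec:concl}

We have determined for which tropical semirings $\K(C)$ one can decide whether a CTL\$ specification is met by a finite automaton. Weights of one sign and commensurable thresholds make the problem decidable over the reals, and it becomes undecidable if either condition is dropped. In the decidable case, finiteness of the model amounts to one $\omega$-regular condition, which says that no distance on the circle shrinks infinitely often. Min/plus and max/plus then have the same complexity, while their smallest models differ by an exponential in the worst case.

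Two of our lower bounds use initial weights, namely the doubly exponential size of max/plus models and the 2EXPTIME-hardness for binary step bounds. We have not determined the exact bounds for automata whose initial and final weights are all $0$. We have also not treated $+\infty$ as a weight or threshold of max/plus automata, or idempotent semirings that do not come from an ordered group.

\begin{thebibliography}{99}

\bibitem{AKY} P.~A. Abdulla, P. Kr\v{c}\'al, and W. Yi. Sampled semantics of timed automata. {\em Logical Methods in Computer Science}, 6(3:14), 2010.

\bibitem{AD} R. Alur and D.~L. Dill. A theory of timed automata. {\em Theoretical Computer Science}, 126:183--235, 1994.

\bibitem{BG} B. Bollig and P. Gastin. Weighted versus probabilistic logics. In {\em Proc. DLT}, 2009.

\bibitem{BK} P. Buchholz and P. Kemper. Model checking for a class of weighted automata. arXiv:cs/0304021, 2003.

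\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. {\em Journal of the ACM}, 28:114--133, 1981.

\bibitem{CK} M. Chodil and A. Ku\v{c}era. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.

\bibitem{DQ} S. Demri and K. Quaas. Constraint automata on infinite data trees: from CTL($\Z$)/CTL$^*$($\Z$) to decision procedures. arXiv:2302.05327, 2023.

\bibitem{EH} E.~A. Emerson and J.~Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. {\em Journal of Computer and System Sciences}, 30:1--24, 1985.

\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. {\em Journal of Computer and System Sciences}, 18:194--211, 1979.

\bibitem{HLMP} M. Hansen, K.~G. Larsen, R. Mardare, and M.~R. Pedersen. Reasoning about bounds in weighted transition systems. arXiv:1703.03346, 2017.

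\bibitem{KP} P. Kr\v{c}\'al and R. Pel\'anek. On sampled semantics of timed systems. In {\em Proc. FSTTCS}, pages 310--321, 2005.

\bibitem{LOS} N. Labai, M. Ortiz, and M. \v{S}imkus. An ExpTime upper bound for $\mathcal{ALC}$ with integers. In {\em Proc. KR}, 2020.

\bibitem{LS} M. Lange and C. Stirling. Focus games for satisfiability and completeness of temporal logic. In {\em Proc. LICS}, 2001.

\bibitem{LMP} F. Laroussinie, A. Meyer, and E. Petonnet. Counting CTL. arXiv:1211.4651, 2012.

\bibitem{LMX} K.~G. Larsen, R. Mardare, and B. Xue. Alternation-free weighted mu-calculus: decidability and completeness. {\em Electronic Notes in Theoretical Computer Science}, 319, 2015.

\bibitem{LN} S. La Torre and M. Napoli. A decidable dense branching-time temporal logic. In {\em Proc. FSTTCS}, 2000.

\bibitem{Mi} J.~S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. In {\em Proc. HSCC}, 2000.

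\bibitem{Min} M.~L. Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Pi} N. Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. {\em Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{Zi} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. {\em Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
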